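# Complete E_γ-Mixing Time: Entanglement Defeats Privacy Amplification by Composition

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Markov kernel that nearly forgets its input in one step forgets it geometrically fast under composition, whatever the alphabet and whatever side information is available. We show that quantum channels obey no such principle. For every $n$, we construct a channel whose outputs are all arbitrarily close to maximally mixed, but whose $n$-fold composition delivers arbitrarily many bits to a receiver holding an entangled reference. In dimension $d$, the mixing time can be one while the complete E_γ-mixing time is of order $\log\log d$. The leak persists, for every $n$, even when the reference is itself sent through a channel that mixes in one step. As a by-product, we obtain two explicit channels whose classical capacities are arbitrarily small and whose joint classical capacity is arbitrarily large.**

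## I. Introduction

Let $\mathsf K$ be a Markov kernel whose rows lie within total variation distance $\delta$ of a fixed distribution. Then $\mathsf K^n$ contracts total variation by $(2\delta)^n$. Zamanlooy, Asoodeh, Diaz and Calmon [1] refined this principle through the E_γ-mixing time. For kernels satisfying pure local differential privacy (LDP), they proved bounds that depend on neither the alphabet nor the stationary distribution, and deduced that composition amplifies privacy. Such bounds automatically hold in the presence of side information, since one can condition on it.

Quantum side information cannot be conditioned on. A quantum channel therefore has a second, *complete*, mixing time, in which the input may be entangled with a reference system. The two notions are known to differ after one step: about $d\log d$ random unitaries randomize every $d$-dimensional state, but are too few to destroy its entanglement with a reference [2]. That counting argument is exhausted after two steps, which already involve more than $d^2$ unitaries. This leaves the question of whether a bounded number of compositions always suffices, as it does in [1].

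We show that no bounded number does. Our contributions are as follows.

- We first record that separable side information is harmless, and that $O(\log d)$ compositions suffice against any reference (Proposition 1).
- In Theorem 1, we construct channels that mix in one step and have any prescribed complete mixing time $n+1$, using $2^{O(n)}$ qubits.
- In Theorem 2, we show that the reference need not be kept intact. It can be privatized too, and the two outputs together still reveal the input.
- In Section VI, we draw the consequences for quantum LDP and show that the classical capacity of quantum channels is not additive (Theorem 3).

Quantum differential privacy was formulated through E_γ-divergence in [3]. Return times and contraction with a reference are studied in [4, 5], entanglement breaking under strong pure privacy in [6], and parallel composition in [7]. We know of no earlier unbounded separation between the two mixing times in finite dimension. Hastings [8] disproved additivity of the one-shot Holevo information. Theorem 3 concerns the regularized capacity, for which we know of no earlier counterexample, although that subject is moving quickly.

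Several ingredients are borrowed. Encrypting one register with the outcome of a randomly chosen measurement on another is the idea behind retrocorrectable and rocket channels [9–11]. Unbiased bases were combined with extractors in [12, 13]. Lemma 2 adapts the monogamy game of [14], and small-bias Pauli noise comes from [15]. What we add is the nesting of the encryptions and the channel of Section V, which exploits the shortness of the extractor's seed.

**Notation.** Logarithms are binary and all systems are finite-dimensional. We write $\tau$ for a maximally mixed state, $\mathcal D$ for the channel that replaces its input by $\tau$, and $\Omega$ for the standard maximally entangled state. Seeds are uniformly distributed. We let $[m]:=\{1,\dots,m\}$.

## II. Preliminaries

### A. E_γ Divergence and Local Privacy

For $\gamma\ge1$, let $\mathsf E_\gamma(\rho\|\sigma):=\operatorname{tr}(\rho-\gamma\sigma)_+$. Then $\mathsf E_1$ is the trace distance $\mathsf{TV}$. A channel $\Phi$ is $(\varepsilon,\delta)$-LDP if $\mathsf E_{e^\varepsilon}(\Phi(\rho)\|\Phi(\sigma))\le\delta$ for all states $\rho,\sigma$.

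We call $\Phi$ *$\delta$-mixing* if $\Phi(\tau)=\tau$ and $\mathsf{TV}(\Phi(\rho),\tau)\le\delta$ for every state $\rho$. Such a channel is $(0,2\delta)$-LDP. At the opposite extreme, a channel *carries $k$ bits* if there are $2^k$ inputs and a measurement on the output that identifies each of them with probability at least $1-2^{-k}$.

### B. Mixing Times

For a unital channel $\Phi$ on a system $A$, define

$$d_\gamma^{\Phi}(n):=\sup_{R,\ \rho_{RA}}\mathsf E_\gamma\big((\mathrm{id}\otimes\Phi^n)(\rho_{RA})\,\big\|\,\rho_R\otimes\tau\big).$$

By data processing, this is non-increasing in $n$. The *complete E_γ-mixing time* is

$$T_\gamma^\Phi(\varepsilon):=\min\{n\ge1: d^\Phi_\gamma(n)\le\varepsilon\}.$$

Taking $R$ trivial gives the mixing time $t^\Phi_\gamma(\varepsilon)$ of [1]. A $\delta$-mixing channel has $t_\gamma^\Phi(\delta)=1$ for all $\gamma\ge1$.

### C. Pauli Operators

On $N$ qubits, let $W_v:=X^aZ^b$ for $v=(a,b)\in\mathbb F_2^{2N}$. These matrices are real and satisfy $W_vW_w=(-1)^{[v,w]}W_wW_v$, where $[\cdot,\cdot]$ is the symplectic form. Parseval's identity reads

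$$\sum_v|\operatorname{tr}\rho W_v|^2=2^N\operatorname{tr}\rho^2. \tag{1}$$

For $\kappa\in\mathbb F_2^{2N}$, the *mask* $\mathcal M_\kappa$ is the Pauli conjugation with $\mathcal M_\kappa(W_v)=(-1)^{\kappa\cdot v}W_v$. Masks commute with one another, and their uniform average is $\mathcal D$.

### D. Pseudorandom Objects

We use three known explicit constructions.

**Fact 1** (Trevisan's extractor [16, Sec. 5.1]). *There is a constant $C_0\ge4$ with the following property. For $\xi\in(0,1/2]$ and integers $h\ge s\ge C_0\log(1/\xi)$, there are linear maps $L_t:\mathbb F_2^h\to\mathbb F_2^s$, $t\in\mathcal T$, with $\log|\mathcal T|\le C_0\log^3(h/\xi)$, such that*

$$\mathbb E_t\,\mathsf{TV}\big(\rho_{L_t(X)E},\ \tau\otimes\rho_E\big)\le\xi$$

*for every state $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$ of conditional min-entropy at least $2s$. The last condition means that $\rho_x\le\sigma$ for all $x$, for some $\sigma$ with $\operatorname{tr}\sigma\le2^{-2s}$.*

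The maps are linear because, for a fixed seed, each output bit is a coordinate of a Reed–Solomon–Hadamard encoding of $x$.

**Fact 2** ([17]). *For $m\le2^h$, there are orthonormal bases $\{|x;j\rangle\}_{x\in\mathbb F_2^h}$, $j\in[m]$, of $h$ qubits with $|\langle x;j|y;j'\rangle|=2^{-h/2}$ for $j\ne j'$. Moreover, each operator $Q_j(y):=\sum_x(-1)^{x\cdot y}|x;j\rangle\langle x;j|$ is a multiple of a Pauli operator.*

**Fact 3** ([18]). *For $\beta\in(0,1)$, there is a multiset $\mathcal S\subseteq\mathbb F_2^{2q}$ with $|\mathcal S|\le16q^2/\beta^2$ and $|\mathbb E_{e\in\mathcal S}(-1)^{e\cdot b}|\le\beta$ for all $b\neq0$.*

## III. Finite Complete Mixing Time

We begin with the part of the classical theory that survives. The argument is standard.

**Proposition 1.** *Let $\Phi$ be $\delta$-mixing in dimension $d$, with $\delta<1/2$. If $\rho_{RA}$ is separable, then*

$$\mathsf{TV}\big((\mathrm{id}\otimes\Phi^n)(\rho_{RA}),\rho_R\otimes\tau\big)\le(2\delta)^n.$$

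*For $\gamma>1$, we have $T^\Phi_\gamma(0)\le n$ for every $n\ge1$ with $4d^3(2\delta)^n\le\gamma-1$.*

*Proof.* The operator $\rho-\tau$ equals $\mathsf{TV}(\rho,\tau)$ times a difference of two states. Hence each application of $\Phi$ contracts $\mathsf{TV}(\rho,\tau)$ by $2\delta$. Convexity gives the first claim.

Each matrix unit $e_{ij}$ is a combination of states with coefficients of total modulus at most $2$. Thus $\sum_{ij}e_{ij}\otimes(\Phi^n-\mathcal D)(e_{ij})$ has norm at most $4d^2(2\delta)^n$. The Choi matrix of $\mathcal D$ is $I/d$, so the stated condition makes $\gamma\mathcal D-\Phi^n$ completely positive. ∎

The next two sections show that the dependence on $d$ cannot be removed.

## IV. Mixing Time With a Noiseless Reference

**Theorem 1.** *There is a constant $C_1$ such that, for all integers $n,k\ge1$ and all $\delta\in(0,1/2)$, some $\delta$-mixing channel $\Phi$ on at most $C_1^n\big(k+\log^3(1/\delta)\big)$ qubits has the following properties. The channel $\mathrm{id}\otimes\Phi^n$ carries $k$ bits, and*

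$$T_\gamma^\Phi(\varepsilon)=n+1\qquad\text{for all }1\le\gamma\le2^k\text{ and }0\le\varepsilon\le1/2.$$

For fixed $k$ and $\delta$, the complete mixing time is therefore at least a constant multiple of $\log\log d$.

The channel encrypts part of its input with a key obtained by measuring another part. Two lemmas show that no choice of input can bias this key. For a state $\sum_x|x\rangle\langle x|\otimes\rho_x$ on $XE$, define the list-guessing value

$$\mathsf g_\ell(X|E):=\max\Big\{\sum_x\operatorname{tr}M_x\rho_x:\ 0\le M_x\le I,\ \sum_xM_x\le\ell I\Big\}.$$

Throughout, the parameters satisfy

$$s\ge C_0\log(1/\xi),\qquad h\ge10s,\qquad \ell=2^{4s+1},\qquad m=\lceil\xi^{-2}\rceil. \tag{2}$$

In particular $2m\le2^s$, so $m\ell\le2^{h/2}$.

**Lemma 1.** *Let $\rho_{XEF}$ be classical on $X\in\mathbb F_2^h$, with $\dim F\le2^s$. Then*

$$\mathbb E_t\,\mathsf{TV}\big(\rho_{L_t(X)EF},\ \tau\otimes\rho_{EF}\big)\le\xi+4\sqrt{\mathsf g_\ell(X|E)}.$$

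*Proof.* Write $g=\mathsf g_\ell(X|E)\le1$, and let $\rho_x$ denote the blocks on $EF$. Semidefinite duality gives $\sigma,\Delta_x\ge0$ on $E$ with

$$\operatorname{tr}_F\rho_x\le\omega_x:=\sigma+\Delta_x,\qquad \ell\operatorname{tr}\sigma+\sum_x\operatorname{tr}\Delta_x=g.$$

Following [19], let $C_x=\sigma^{1/2}\omega_x^{-1/2}$, with the inverse taken on the support. This is a contraction. Set $\tilde\rho_x=C_x\rho_xC_x^*$. Since $\omega_x^{1/2}\ge\sigma^{1/2}$,

$$\|(I-C_x)\rho_x^{1/2}\|_2^2\le\|\omega_x^{1/2}-\sigma^{1/2}\|_2^2\le\operatorname{tr}\Delta_x.$$

Now $\rho_x-\tilde\rho_x=(I-C_x)\rho_x+C_x\rho_x(I-C_x)^*$, so Cauchy–Schwarz yields $\sum_x\|\rho_x-\tilde\rho_x\|_1\le2\sqrt g$. Add a multiple of $\tau_{XEF}$ to $\tilde\rho$ to obtain a normalized state $\hat\rho$. Then $\mathsf{TV}(\rho,\hat\rho)\le2\sqrt g$.

We have $\operatorname{tr}_F\tilde\rho_x\le\sigma$, and every $Z\ge0$ satisfies $Z\le(\dim F)\operatorname{tr}_FZ\otimes I_F$. Hence all blocks of $\hat\rho$ are dominated by a single operator of trace at most $2^{2s}/\ell+2^{-h}\le2^{-2s}$. Apply Fact 1 to $\hat\rho$. Replacing $\hat\rho$ by $\rho$ in both arguments of $\mathsf{TV}$ costs at most $4\sqrt g$. ∎

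**Lemma 2.** *Consider any state on $HE_1\cdots E_m$, where $H$ has $h$ qubits. Let $X_j$ be the outcome of measuring $H$ in basis $j$. Then $\mathbb E_j\,\mathsf g_\ell(X_j|E_j)\le2/m$.*

*Proof.* Let $M_x^j$ be optimal operators on $E_j$, and put $P_j=\sum_x|x;j\rangle\langle x;j|\otimes M_x^j$. For $j\ne j'$, take unit vectors $\phi=\sum_x|x;j\rangle\phi_x$ and $\psi=\sum_y|y;j'\rangle\psi_y$. Operators on $E_j$ and $E_{j'}$ commute, so

$$|\langle\phi,P_j^{1/2}P_{j'}^{1/2}\psi\rangle|\le2^{-h/2}\sum_{x,y}\big\|(M_y^{j'})^{1/2}\phi_x\big\|\,\big\|(M_x^j)^{1/2}\psi_y\big\|\le2^{-h/2}\ell,$$

by Cauchy–Schwarz. The norm of $\sum_jP_j$ equals that of the block matrix $(P_j^{1/2}P_{j'}^{1/2})_{j,j'}$. It is therefore at most $1+m\ell2^{-h/2}\le2$. ∎

We call $H$ a *key register*. Given a seed $z=(j,t)\in\mathcal Z:=[m]\times\mathcal T$, its key is $K=L_t(X_j)$. The two lemmas and Jensen's inequality show that, for every state on $HE_1\cdots E_mF$ with $\dim F\le2^s$,

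$$\mathbb E_z\,\mathsf{TV}\big(\rho_{KE_jF},\ \tau\otimes\rho_{E_jF}\big)\le7\xi. \tag{3}$$

The systems $E_j$ may be arbitrarily large. The seed is short: $\log|\mathcal Z|=O(\log^3(h/\xi))$.

**The construction.** We define systems $A_0,\dots,A_n$, where $A_i$ has $N_i$ qubits. Half of its $2N_i$ Pauli coordinates are colored red and half blue. The colors will matter in Section V.

The system $A_0$ has $q$ qubits, with red $X$-coordinates and blue $Z$-coordinates. Given $A_{i-1}$, set $s=3N_{i-1}$, choose $h_i\ge10s$, and let $\mathcal Z_i$ be the resulting seed set. The system $A_i$ consists of:

- a key register $H$ of $h_i$ qubits, all of whose coordinates are red;
- a key register $H'$ of $h_i$ qubits, all of whose coordinates are blue;
- *cells* $B_{z,z'}$, for $z,z'\in\mathcal Z_i$, each a colored copy of $A_{i-1}$.

In the *thin* construction, all the names $B_{z,z'}$ denote one and the same cell. In the *wide* construction, they denote distinct cells. The copies of $A_0$ inside $A_n$ are called *leaves*.

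The channel $\Lambda_i:A_i\to A_{i-1}$ draws independent seeds $z,z'$. It extracts keys $K,K'$ from $H,H'$ and truncates each to $N_{i-1}$ bits. It then applies to $B_{z,z'}$ the mask with red part $K$ and blue part $K'$. It outputs this cell and discards everything else, including the seeds.

Finally, $\Phi$ acts on $A=A_n\otimes\cdots\otimes A_0$ as a shift register. It discards $A_0$, sends each $A_i$ to $A_{i-1}$ through $\Lambda_i$, and prepares $\tau$ in $A_n$. Since $\Lambda_i(\tau)=\tau$, the channel $\Phi$ is unital. With $\Gamma:=\Lambda_1\circ\cdots\circ\Lambda_n$, we have

$$\Phi^n(\rho)=\tau\otimes\Gamma(\rho_{A_n}),\qquad\Phi^{n+1}=\mathcal D. \tag{4}$$

**Proposition 2.** *In both constructions, $\Phi$ is $14n\xi$-mixing.*

*Proof.* We first claim that, if $R$ has at most $N_{i-1}$ qubits, then

$$\mathsf{TV}\big((\mathrm{id}\otimes\Lambda_i)(\rho_{RA_i}),\ \rho_R\otimes\tau\big)\le14\xi. \tag{5}$$

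Consider the wide construction. Fix $z'$, extract $K'$, and apply (3) to $H$ with $E_j=\bigotimes_tB_{(j,t),z'}$ and $F=RK'$. Up to an average error of $7\xi$, the key $K$ is uniform and independent of $K'B_{z,z'}R$. Next fix $z$, and apply (3) to $H'$ with $E_j=\bigotimes_tB_{z,(j,t)}$ and $F=R$. Up to a further $7\xi$, the key $K'$ is uniform and independent of $B_{z,z'}R$. An independent uniform mask acts as $\mathcal D$, which proves (5).

In the thin construction, take the $E_j$ trivial and put the cell into $F$. Then $F$ still has at most $3N_{i-1}=s$ qubits, and the same argument applies.

The outputs of $\Lambda_{i-1},\dots,\Lambda_1$ have at most $N_{i-1}$ qubits in total, because the sizes at least double at each level. They may therefore serve as $R$ in (5). Apply (5) for $i=n,\dots,1$ and use the triangle inequality. ∎

We next describe what a large reference sees. A *path* $p\in\mathcal P:=\prod_i\mathcal Z_i^2$ is a choice of all the seeds, and $\Gamma=\mathbb E_p\Gamma_p$. For fixed seeds, the adjoint of $\Lambda_i$ is the unital $*$-homomorphism

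$$W_v\mapsto Q_j(L_t^\top v^{\rm red})\otimes Q_{j'}(L_{t'}^\top v^{\rm blue})\otimes W_v.$$

Here $L_t,L_{t'}$ are truncated, and the last factor acts on the selected cell. Consequently, $P_{p,b}:=\Gamma_p^\dagger(W_b)$ is a multiple of $W_{v_p(b)}$ for a linear map $v_p$ with two properties:

- **(P1)** $v_p(b)$ equals $b$ on the leaf selected by $p$ and vanishes on all other leaves.
- **(P2)** $v_p$ sends red vectors to red vectors and blue vectors to blue vectors.

The map $b\mapsto\overline{P_{p,b}}\otimes W_b$ is a representation of $\mathbb F_2^{2q}$, since the signs from its two factors cancel. Hence

$$\Pi_{p,e}:=4^{-q}\sum_b(-1)^{e\cdot b}\,\overline{P_{p,b}}\otimes W_b \tag{6}$$

is a projector on $RA_0$, where $R\cong A_n$. Its rank is $4^{-q}\dim(RA_0)$. Expanding the output in the Pauli basis gives

$$(\mathrm{id}\otimes\Gamma_p)(\Omega)=\Pi_{p,0}/\operatorname{tr}\Pi_{p,0}. \tag{7}$$

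The receiver does not know $p$. The following standard packing argument shows that small rank is enough.

**Lemma 3.** *Let $\omega_{RA_0}$ satisfy $\omega_R=\tau$ and have rank at most $\theta\dim(RA_0)$, where $\theta\le2^{-2k-4}$. Then there are $2^k$ masks $c$ and a measurement that identifies each state $(\mathrm{id}\otimes\mathcal M_c)(\omega)$ with probability at least $1-2^{-k}$.*

*Proof.* Draw $2^{k+1}$ independent uniform masks. Let $\omega_u$ be the masked states and $\Pi_u$ their support projectors. By the Hayashi–Nagaoka inequality [20], the square-root measurement errs on $u$ with probability at most

$$2\operatorname{tr}\omega_u(I-\Pi_u)+4\sum_{u'\ne u}\operatorname{tr}\omega_u\Pi_{u'}.$$

The first term vanishes. Each summand has mean at most $\theta$, because $\mathbb E\,\omega_u=\tau$. Some choice of masks thus has average error at most $2^{k+3}\theta\le2^{-k-1}$. Keep the better half of them. ∎

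Applying $\mathcal M_c$ to every leaf before $\Gamma$ is the same as applying $\mathcal M_c$ after $\Gamma$. The masks of Lemma 3 can therefore be applied by the sender.

*Proof of Theorem 1.* Use the thin construction with $\xi=\delta/(14n)$ and $h_i=30N_{i-1}$. Then $N_i=61^iq$, and

$$\log|\mathcal P|=O\big(n\,(n+\log q+\log(1/\delta))^3\big).$$

Take $q=\lceil C_2n^4(k+\log^3(1/\delta))\rceil$ with $C_2$ a large absolute constant. Then (2) holds and $\theta:=|\mathcal P|4^{-q}\le2^{-2k-4}$. The number of qubits is at most $2\cdot61^nq$, as required, and $\Phi$ is $\delta$-mixing by Proposition 2.

By (7), the state $\omega=(\mathrm{id}\otimes\Gamma)(\Omega)$ has rank at most $\theta\dim(RA_0)$. Lemma 3 and (4) show that $\mathrm{id}\otimes\Phi^n$ carries $k$ bits. Testing with the support projector of $\omega$ gives $d_\gamma^\Phi(n)\ge1-\gamma\theta>1/2$. By (4), $d_\gamma^\Phi(n+1)=0$. ∎

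## V. Mixing Time With a Privatized Reference

Theorem 1 lets the reference reach the receiver untouched. One might hope to close the leak by privatizing every system that is released. This also fails.

**Theorem 2.** *For all integers $n,k\ge1$ and all $\delta>0$, there are $\delta$-mixing channels $\Phi$ and $\Psi$ such that $\Psi\otimes\Phi^n$ carries $k$ bits. The channel $\Psi$ is a Pauli channel.*

We use the wide construction with

$$\xi=q^{-4},\qquad h_i=10N_{i-1}^{18}, \tag{8}$$

and let $q\to\infty$ with $n$ fixed. These large key registers are chosen with Theorem 3 in mind. Both $\log|\mathcal Z_i|$ and $\log N_i$ are $O(\log^3N_{i-1})$. Hence

$$\log|\mathcal P|=O_n\big((\log q)^{3^n}\big)=o(q). \tag{9}$$

The channel $\Psi$ must hide every state of $R\cong A_n$, including the key registers, while preserving the ability to decrypt along every path. We achieve this by masking the key registers completely and compensating on each leaf, up to a small-bias error.

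Let $V_p$ be the image of $v_p$. Distinct paths select distinct leaves, so (P1) shows that the spaces $V_p$ are linearly independent. For $J\subseteq\mathcal P$, put $V_J:=\bigoplus_{p\in J}V_p$.

Let $\mathcal S$ be given by Fact 3 with $\beta=2^{-7q/8}$. The channel $\Psi$ draws independent uniform $e_p\in\mathcal S$, one for each path. It then applies a mask $\kappa$ chosen uniformly subject to

$$\kappa\cdot v_p(b)=e_p\cdot b\qquad\text{for all }p\text{ and }b. \tag{10}$$

These equations are consistent by linear independence. Thus $\Psi(W_v)=\varphi(v)W_v$, where $\varphi$ vanishes outside $V_{\mathcal P}$ and

$$\Big|\varphi\Big(\sum_pv_p(b_p)\Big)\Big|\le\beta^{|\{p:\,b_p\ne0\}|}. \tag{11}$$

An input could try to defeat this noise by entangling the leaves with the key registers. The two colors rule this out.

**Lemma 4.** *For every state $\rho$ on $R$ and every $J\subseteq\mathcal P$,*

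$$\sum_{v\in V_J}|\operatorname{tr}\rho W_v|^2\le2^{3q|J|/2}.$$

*Proof.* Every key register has a single color. The symplectic product of a red vector and a blue vector therefore receives contributions only from the leaves. By (P1) and (P2),

$$[v_p(a,0),\,v_{p'}(0,b)]=\mathbf 1\{p=p'\}\,a\cdot b\qquad(a,b\in\mathbb F_2^q).$$

So the Gram matrix of the symplectic form on $V_J$ contains an identity submatrix of order $q|J|$. Its rank $2w$ is thus at least $q|J|$.

The space $V_J$ has a basis consisting of $w$ symplectic pairs and $2q|J|-2w$ vectors in the radical. After a Clifford change of basis, all $W_v$ with $v\in V_J$ act on the same $2q|J|-w\le3q|J|/2$ qubits. Apply (1) to the reduced state on those qubits. ∎

**Proposition 3.** *For every $r\ge1$ and every state $\rho$ on $R^{\otimes r}$,*

$$(\dim R)^r\operatorname{tr}\big[\Psi^{\otimes r}(\rho)^2\big]\le\big(1+2^{-q/4}\big)^{r|\mathcal P|}.$$

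*Proof.* Let $r=1$. By (1), the left side equals $\sum_v\varphi(v)^2|\operatorname{tr}\rho W_v|^2$. Group the vectors of $V_{\mathcal P}$ according to $J=\{p:b_p\ne0\}$. By (11) and Lemma 4, the sum is at most

$$\sum_{J\subseteq\mathcal P}\beta^{2|J|}2^{3q|J|/2}=\big(1+2^{-q/4}\big)^{|\mathcal P|}.$$

For general $r$, replace $\mathcal P$ by $\mathcal P\times[r]$. Properties (P1), (P2) and (11) remain valid, and hence so does the argument. ∎

*Proof of Theorem 2.* By Proposition 2, $\Phi$ is $14nq^{-4}$-mixing. By Cauchy–Schwarz, Proposition 3 and (9),

$$\|\Psi(\rho)-\tau\|_1^2\le(\dim R)\operatorname{tr}\Psi(\rho)^2-1\le2^{-q/4+o(q)}.$$

Both channels are therefore $\delta$-mixing for large $q$.

The operator $\overline{P_{p,b}}$ is a multiple of $W_{v_p(b)}$. By (6) and (10), the mask $\kappa$ on $R$ sends $\Pi_{p,0}$ to $\Pi_{p,e_p}$. It follows from (7) that $\omega=(\Psi\otimes\Gamma)(\Omega)$ is a mixture of the normalized projectors $\Pi_{p,e}$, with $p\in\mathcal P$ and $e\in\mathcal S$. Its marginal on $R$ is $\tau$, and its rank is at most $\theta\dim(RA_0)$, where

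$$\theta=|\mathcal P|\,|\mathcal S|\,4^{-q}\le16q^2|\mathcal P|\,2^{-q/4}=2^{-q/4+o(q)}. \tag{12}$$

For large $q$, Lemma 3 and (4) complete the proof. ∎

## VI. By-product: Composition and Capacity of Private Mechanisms

We consider two scenarios.

**Scenario I:** A secret is written into one system, which then passes through $n$ private mechanisms in sequence. A second system passes through another private mechanism. How private is the joint release?

**Scenario II:** Each of two mechanisms leaks almost no information per use, even over many uses with entangled inputs. How much can they leak together?

Theorem 2 settles the first scenario.

**Corollary 1.** *For all $n\ge1$, $\delta>0$, $\varepsilon'<\infty$ and $\delta'<1$, there are $(0,\delta)$-LDP mechanisms $\Phi$ and $\Psi$ such that $\Psi\otimes\Phi^n$ is not $(\varepsilon',\delta')$-LDP. The violating inputs differ only by a unitary on the input of $\Phi^n$.*

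*Proof.* Apply Theorem 2 with $\delta/2$ and $k$ large. The decoder shows that the outputs for two messages have $\mathsf E_{e^{\varepsilon'}}$-divergence at least $1-(1+e^{\varepsilon'})2^{-k}$. The messages are encoded by masks on the leaves. ∎

For the second scenario, let $\chi$ denote the Holevo information and $C(\mathcal N)=\lim_r\chi(\mathcal N^{\otimes r})/r$ the classical capacity.

**Theorem 3.** *Let $\Lambda=\Lambda_1$ and $\Psi$ be the channels of Section V with $n=1$. As $q\to\infty$,*

$$C(\Lambda)\to0,\qquad C(\Psi)\to0,\qquad C(\Psi\otimes\Lambda)\ge\chi(\Psi\otimes\Lambda)\ge q/4-O(\log^3q).$$

We write $S$ for the von Neumann entropy. The proof uses the continuity bound of [21]: if two states on $BG$ are at trace distance $\Delta$, their values of $S(B|G)$ differ by at most

$$2\Delta\log\dim B+f(\Delta),\qquad f(\Delta):=(1+\Delta)\log(1+\Delta)-\Delta\log\Delta. \tag{13}$$

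The function $f$ is concave and increasing on $[0,1]$, with $f(0)=0$ and $f(1)=2$.

*Proof.* Encode with uniformly random masks on the leaves. The average output is $\tau$, and every output obeys the rank bound (12). Hence $\chi(\Psi\otimes\Lambda)\ge\log(1/\theta)$, which with (9) gives the last claim.

For any channel, $\chi$ is at most the logarithm of the output dimension minus the minimum output entropy. Since $S(\sigma)\ge-\log\operatorname{tr}\sigma^2$, Proposition 3 gives

$$C(\Psi)\le|\mathcal P|\log\big(1+2^{-q/4}\big)\to0.$$

It remains to show that, for large $r$, every output of $\Lambda^{\otimes r}$ has entropy at least $r(q-o(1))$. Here $\xi=q^{-4}$, $m=q^8$, $s=3q$ and $h=10q^{18}$. Fix an input state and process its $r$ systems in uniformly random order. At a given step, let $G$ be the outputs produced so far, $A$ the next input and $B$ its output. By the chain rule, the entropy deficit is the sum over all steps of $\mathbb E[q-S(B|G)]$.

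The steps with fewer than $\xi r$ unprocessed inputs contribute at most $2q\xi r$. Fix any other step.

*Step 1: Disjoint substitutes for $G$.* We use a conditioning argument of the kind found in [22]. Let $w=\lfloor\xi r/(2m)\rfloor$, and choose $w'$ uniformly from $\{0,\dots,w-1\}$. Let $D_1,\dots,D_m$ be uniformly random disjoint collections of $w'$ unprocessed inputs other than $A$.

For each $j$, the pair $(D_j,A)$ is distributed as the first $w'$ systems, and the next one, in a random ordering of the unprocessed inputs. The chain rule therefore gives, for large $r$,

$$\mathbb E\,I(A;G|D_j)\le\frac{2\log\dim G}{w}\le\frac{2qr}{w}\le8q^{13}. \tag{14}$$

*Step 2: The measurement outcome is hard to guess.* Fix $z'$ and let $E_j=\bigotimes_tB_{(j,t),z'}$, a subsystem of $A$. For the analysis only, extract from $X_j$ a longer key $Y$ of $s'=q^{18}=h/10$ bits, using an auxiliary seed. The systems $E_jD_j$ are disjoint for different $j$. So (3), with $s'$ in place of $s$, and (13) give

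$$\mathbb E[s'-S(Y|E_jD_j)]\le14\xi s'+2.$$

Strong subadditivity and data processing give $I(Y;G|E_jD_j)\le I(A;G|D_j)$. With $O_j:=E_jD_jG$, it follows from (14) that

$$\mathbb E[s'-S(Y|O_j)]\le14\xi s'+2+8q^{13}=O(\xi s'). \tag{15}$$

Let $M_x$ attain $g_j:=\mathsf g_\ell(X_j|E_jG)$, where $\ell=2^{12q+1}$. Let $M'_y$ be the sum of the $M_x$ over the preimage of $y$, and put $M''_y=M'_y(I+M'_y)^{-1}$. Then $0\le M''_y\le I$ and $\sum_yM''_y\le\ell I$. Operator monotonicity gives $M''_y\ge M_x/2$ for each $x$ in that preimage.

The test $\sum_y|y\rangle\langle y|\otimes M''_y$ thus accepts $\rho_{YO_j}$ with probability at least $g_j/2$. It accepts $\tau\otimes\rho_{O_j}$ with probability at most $\ell2^{-s'}$. Data processing for relative entropy yields

$$s'-S(Y|O_j)\ge\tfrac12g_j(s'-\log\ell)-1.$$

Comparing with (15), we obtain $\mathbb E\,g_j=O(\xi)$.

*Step 3: The output is decoupled.* Apply Lemma 1 with $E=E_jG$ and $F=K'$. Up to an average error of $O(\sqrt\xi)$, the key $K$ is uniform and independent of $K'B_{z,z'}G$. The same reasoning applied to $H'$ shows that $K'$ is uniform and independent of $B_{z,z'}G$, with the same error. Hence

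$$\mathbb E\,\mathsf{TV}(\rho_{BG},\tau\otimes\rho_G)=O(q^{-2}).$$

By (13), $\mathbb E[q-S(B|G)]=O(1/q)$. Summing over the steps gives $C(\Lambda)=O(1/q)$. ∎

Three questions remain open. First, our mechanisms are $(0,\delta)$-LDP with arbitrarily small $\delta$, and we do not know whether *pure* LDP forces a dimension-free complete mixing time. Second, the worst-case complete mixing time of a $\delta$-mixing channel, for fixed $\delta<1/2$, is located here only between the orders $\log\log d$ and $\log d$. Third, Theorem 2 privatizes the reference once, so it does not decide whether $\Psi^n\otimes\Phi^n$ can carry information for every $n$.
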